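# Spectral Forgetting: Which Language Models Can Be Aligned Through Their Own Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Souping (Chow et al., 2026) proposes that the features of a reference language model linearize its KL-regularized alignment problems, so that specialized policies need differ only in their output heads. We ask which models have this property. Suppose that, for every two-token problem with a polylogarithmically bounded reward that is linear in the features, some head loses at most $\beta/50$ on every prompt. Suppose also that the features register the last token. We prove that the model must then forget its prompt. With $d$ features and $k$ tokens, at most $d+1$ prompts remain distinguishable after any $\lceil\log(d+2)/\log(k-1)\rceil$ further tokens. At the vocabulary sizes of current LLMs, this is a single token. The count $d+1$ is optimal to within one, and the forgetting time is optimal up to a constant factor when $k\ge\log d$. We also study exact linearity of Q-functions in the features of the successor state. This can fail under the published assumptions, and we show that it forces a finite-state model with at most $k^d$ states, a bound that is attained.

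## 1 Introduction

Aligning a large language model (LLM) separately to each user is expensive. One way to share the cost is to train a few specialized policies and mix their logits at inference time (Shi et al., 2024; Hamidieh et al., 2026). Chow et al. (2026) support this approach with a representation claim: the reference model's feature map $\psi$ is a *universal spectral representation*, in which linear rewards have linear optimal Q-functions. They conclude that each specialist can be an adapter on the output layer of one frozen network.

This is a closure property. The features that define the rewards must also express the solutions, so adding features creates new problems as well as new ways to solve them. Expressiveness alone therefore cannot guarantee it. This raises the question we study: *what must a language model look like if its own features suffice to align it?*

Our main result is that it must be close to a lookup table. The hypothesis concerns only the performance of the best head. It tolerates a constant error, and it assumes nothing about linearity of values. Since a soup of heads is again a head, the result covers any number of head specialists and any signed mixing weights. Two constructions show that both the size of the table and the speed of forgetting are essentially optimal. A separate argument treats the exact property asserted in Lemma 1 of Chow et al.

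Section 2 defines head adaptation. Section 3 presents the forgetting theorem and Section 4 the matching constructions. Section 5 treats exact spectral representations. Section 6 discusses earlier work and Section 7 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 The Language MDP and Linear Heads

Let $\mathcal A$ be a vocabulary of $k$ tokens. Let $\mathcal S$ be a nonempty set of finite strings, called *contexts*, that is closed under appending tokens. Any context may serve as a prompt, and token $a$ moves $s$ to $sa$. We measure rewards and losses in units of the KL coefficient, so $\beta=1$. Logarithms are natural.

For a feature map $\psi:\mathcal S\to\mathbb R^d$ with $d\ge1$, let
$$\mathcal F=\{s\mapsto\psi(s)^\top\nu+c:\ \nu\in\mathbb R^d,\ c\in\mathbb R\}.$$
Outside Section 5 we assume that $k\ge3$ and that $\psi$ is bounded. We write $\|\cdot\|$ for the supremum norm.

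A *head* is a function $h:\mathcal S\times\mathcal A\to\mathbb R$ with $h(\cdot,a)\in\mathcal F$ for each $a$. It defines the policy $\pi_h(a|s)\propto e^{h(s,a)}$. The reference policy is $\pi_{\rm ref}=\pi_\ell$ for a head with $\|\ell\|\le B$.

For $0<\delta\le1$, contexts $x,x'$ are *$\delta$-separated* if some $g\in\mathcal F$ with $\|g\|\le1$ has $|g(x)-g(x')|\ge2\delta$. If they are not, the logits of every head $h$ at $x$ and $x'$ agree to within $2\delta\|h\|$.

### 2.2 Head Adaptation as a Closure Property

We need only problems in which two tokens are generated, with rewards given by heads $r_1$ and $r_2$. The soft Bellman equations give the value of the last step and the optimal law of the first token:
$$V_r(x)=\log\sum_b\pi_{\rm ref}(b|x)e^{r(x,b)},\qquad \pi^*(a|s)\propto\pi_{\rm ref}(a|s)\,e^{r_1(s,a)+V_{r_2}(sa)}.$$
A policy that draws its first token from $p$ loses at least $D_{\rm KL}(p\,\|\,\pi^*(\cdot|s))$ in the regularized objective. Equality holds if its second step is optimal.

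**Definition 1.** The model is *$M$-adaptable* if, for all heads $r_1,r_2$ of norm at most $M$, there is a head $h$, of any norm, such that
$$D_{\rm KL}\big(\pi_h(\cdot|s)\,\|\,\pi^*(\cdot|s)\big)\le\tfrac1{50}\qquad\text{for all }s\in\mathcal S .$$

## 3 A Forgetting Theorem for Head Adaptation

Features that never change during generation are trivially adaptable. The following assumption excludes them.

**Assumption 1 (Token Visibility).** There is $\kappa\in(0,1]$ such that, for each token $a$, some token $a'$ and some $v\in\mathcal F$ with $\|v\|\le1$ satisfy $v(sa)\ge\kappa$ and $v(sa')\le-\kappa$ for all $s$.

It suffices that a linear probe can read one bit of the last token.

A small loss does not by itself control values, because a nearly deterministic policy hides the size of its log-odds. We overcome this by increasing the reward gradually. At each stage, the head found so far becomes a first-step reward that brings the two relevant tokens back into balance. The errors do not accumulate.

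**Lemma 1.** *Let the model be $M$-adaptable with $M\ge B+2W+\log k+5$, where $W>0$. For every head $r$ with $\|r\|\le W$ and all tokens $a\ne a'$, there is $g\in\mathcal F$ such that*
$$|V_r(sa)-V_r(sa')-g(s)|\le1\qquad\text{for all }s.$$

It follows that the features before a token can compute maxima of the features after it.

**Lemma 2.** *Let Assumption 1 hold, and let the model be $M$-adaptable with $M\ge3B+4U/\kappa+\log k+5$, where $U>0$. For all $f_1,\dots,f_{k-1}\in\mathcal F$ of norm at most $U$ and every token $a$, there is $g\in\mathcal F$ such that*
$$\big|g(s)-\max_if_i(sa)\big|\le4\log k\qquad\text{for all }s.$$

The last ingredient is geometric. Pairwise separation yields a single multiclass classifier, whose normalized margin is independent of $d$ and falls only logarithmically with the number of classes.

**Lemma 3.** *If $x_1,\dots,x_n$ are pairwise $\delta$-separated and $n\ge2$, there are $u_1,\dots,u_n\in\mathcal F$ with*
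$$\|u_i\|\le\frac{5\log n}{\delta},\qquad u_i(x_i)\ge u_l(x_i)+\frac{\delta^2}{2}\quad(l\ne i).$$

Together these give our main result.

**Theorem 1 (Spectral Forgetting).** *Let Assumption 1 hold, and let $j=\lceil\log(d+2)/\log(k-1)\rceil$. Suppose that the model is $M$-adaptable with*
$$M\ \ge\ 3B+\frac{700\,j\log k\,\log(d+2)}{\kappa\,\delta^3}.\tag{1}$$
*Then, for every word $y$ of length $j$, the set $\{sy:s\in\mathcal S\}$ contains at most $d+1$ pairwise $\delta$-separated contexts.*

Since $j\log k\le2\log(d+2)+\log k$, the second term in (1) is polylogarithmic in $d$ and $k$. It does not depend on the length or number of contexts.

Choose a maximal separated set for each $y$. On contexts of the form $sy$, the reference logits then lie within $2B\delta$ of a lookup table with at most $(d+1)k^j$ rows.

When $k\ge d+3$, as in current LLMs, we have $j=1$. Suppose that prompts carry $m$ freely chosen bits, and that after one further token each bit can still be read by a unit-norm probe with margin $\delta$. This gives $2^m$ separated contexts, so
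$$m\le\log_2(d+1).$$
An adaptable model of width $4096$ can therefore retain at most twelve such bits.

**Remark 1 (Inherent Bellman Error).** The proof uses adaptability and Assumption 1 only through Lemma 2, so it also applies to unregularized control. Consider any deterministic MDP with one linear head per action, and write $sa$ for the successor state. Suppose that every function $s\mapsto\max_bf_b(sa)$ with $f_b\in\mathcal F$ and $\|f_b\|\le1$ is uniformly within $\delta^3/(43j\log(d+2))$ of $\mathcal F$. Rescaling gives the conclusion of Lemma 2 at the value of $U$ used in Appendix A.4. The conclusion of Theorem 1 follows.

## 4 Matching Constructions

Theorem 1 bounds both how much a model retains and how long forgetting can take.

**Theorem 2 (Optimality).** *There are models satisfying Assumption 1 with $\kappa=1$ and $B=0$ that have the following properties.*

**1. Retained information.** *For all $d\ge2$ and $k\ge3$, there is a model in which every two-token problem is solved exactly by a head, and $d$ contexts $sy$ are pairwise $1$-separated for every word $y$.*

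**2. Forgetting time.** *For all $k\ge3$, $M\ge1$ and integers $H\ge1$, $N\ge2$, there is an $M$-adaptable model with*
$$d\le(kM)^{CH}\log N$$
*in which $N$ contexts $sy$ are pairwise $\tfrac14$-separated for every word $y$ of length $H$. Here $C$ is an absolute constant.*

In the second construction, about $e^{\sqrt d}$ prompts can stay separated for $\Omega(\log d/\log(kM))$ tokens. At the reward scale in (1), this is $\Omega(\log d/(\log k+\log\log d))$ tokens. The forgetting time of Theorem 1 is thus optimal up to a constant factor whenever $k\ge\log d$.

## 5 Exact Spectral Representations

Lemma 1 of Chow et al. uses a different parameterization, in which rewards and Q-functions are linear in the successor feature $\psi(sa)$. In this section $k\ge2$, and $\pi_{\rm ref}$ is any policy with full support. Define
$$\mathcal Tf(s)=\log\sum_a\pi_{\rm ref}(a|s)e^{f(sa)},$$
and call $\psi$ *spectral* if $\mathcal T\mathcal F\subseteq\mathcal F$. With reward $f(sa)$ and two steps remaining, $Q^*(s,a)=f(sa)+\mathcal Tf(sa)$. That lemma therefore implies that $\psi$ is spectral on the contexts that have a predecessor.

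Its hypotheses, a linear reward and a finite context window, are not sufficient. Take $\mathcal A=\{-1,0,1\}$, let $\psi(s)$ be the last token, and set $\pi_{\rm ref}(a|s)\propto e^{a\psi(s)}$ and $f=\psi$. At $\psi(s)=x$,
$$\mathcal Tf(s)=\log\frac{1+2\cosh(x+1)}{1+2\cosh x}.$$
For $x=-1,0,1$ this is approximately $-0.309,\ 0.309,\ 0.735$, which is not affine in $x$. The published proof replaces an integral of Fourier features by a single Fourier feature, and that step is not valid in general.

The next theorem describes the models for which the conclusion does hold.

**Theorem 3 (Finite-State Structure).** *Let $\psi$ be spectral, with $\psi(sa)\ne\psi(sb)$ whenever $a\ne b$.*

**1. State bound.** *There is an equivalence relation $\approx$ on $\mathcal S$ with at most $k^d$ classes such that, whenever $s\approx s'$, some permutation $\tau$ of $\mathcal A$ satisfies*
$$\pi_{\rm ref}(\tau(a)|s')=\pi_{\rm ref}(a|s)\quad\text{and}\quad s'\tau(a)\approx sa\qquad\text{for all }a.$$
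*For every $k$ and $d$, some such model requires $k^d$ classes.*

**2. Automaton bound.** *Suppose also that $\pi_{\rm ref}$ is given by a head and that no context gives two tokens equal probability. Then $\pi_{\rm ref}$ is computed by a deterministic automaton with at most $k^d$ states. Some such models require $k^{\lfloor d/2\rfloor}$ states, and some require $2^d$ when $k=2$.*

Conversely, every policy computed by a finite automaton has spectral features: take the one-hot encoding of the state and the last token.

Under the hypotheses of part 2, a model whose $k^L$ windows of length $L$ all induce different continuation laws must have $L\le d$. Its context window cannot exceed its width.

## 6 Related Work

**LLM Alignment.** Shi et al. (2024) and Hamidieh et al. (2026) compose specialists exactly at the level of whole responses and decode with a token-level approximation. Chow et al. (2026) introduce the spectral representation studied here. Their experiments adapt all intermediate layers, which Theorem 1 does not restrict. Foster et al. (2025) study autoregressive linear softmax policies, assuming that the optimal policy for one given reward is representable. We ask what representability for all linear rewards implies about the features. The softmax bottleneck of Yang et al. (2018) limits the fit of a head to an external distribution, whereas our hard targets are built from the model's own features.

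**Linear Representations for RL.** The closest predecessor of Theorem 1 that we know is due to Lee and Oh (2024). They prove that an exactly linear transition kernel needs dimension at least $\lfloor S/U\rfloor$, where $S$ counts states and $U$ bounds the successors of a state-action pair. In particular, deterministic linear MDPs are tabular. Low inherent Bellman error (Zanette et al., 2020) is a weaker requirement. Its exact version, linear Bellman completeness, has efficient algorithms for few actions (Golowich and Moitra, 2024) and for deterministic transitions (Wu et al., 2024; Mhammedi et al., 2026). For one head per action, we obtain a tabular conclusion from approximate completeness, and even from approximate optimality of the policy class. Theorem 2 borrows the use of nearly orthogonal features from Du et al. (2020). Lemma 3 uses the regularized maximum-entropy objective of Dudík et al. (2007).

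**Affine Processes.** Spectral features have a conditional log-Laplace transform that is affine in the state. This is the compound autoregressive property of Darolles et al. (2006). In continuous time, Krühner and Larsson (2018) show that a compact state space forces jumps to be governed by integer-valued affine counters. Our proof of Theorem 3 has analogous counters. We obtain them from zeros of the Laplace transform, using finiteness of the vocabulary in place of compactness, and they yield a sharp count of states.

## 7 Conclusion

A frozen representation that approximately solves its own alignment problems retains at most $\log_2(d+1)$ linearly readable bits of its prompt after a few tokens. Exact linearity in successor features permits more memory, but still only $d$ tokens' worth. A model with richer memory must therefore adapt its features, restrict its rewards, or accept errors on some prompts.

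Several questions remain. Theorem 1 is a worst-case statement over prompts, and its constants are not optimized. A version for a fixed prompt distribution would be closer to practice. Theorem 3 concerns exact linearity only, and for $k>2$ its second part leaves a factor of two in the exponent.

## A Derivations of Results in Section 3

### A.1 Proof of Lemma 1

For $t\in[0,1]$, put $D_t(s)=V_{tr}(sa)-V_{tr}(sa')$. The map $r\mapsto V_r$ is $1$-Lipschitz in the supremum norm, and $V_0=0$. Hence
$$D_0=0,\qquad\|V_{tr}\|\le W,\qquad\|D_t-D_{t'}\|\le2W|t-t'|.$$
It suffices to prove the following step. If $\|D_t-g\|\le1$ for some $g\in\mathcal F$, then the same holds, with a new $g$, at any $t'\in[0,1]$ with $|t'-t|\le1/(20W)$.

Take $r_2=t'r$ and
$$r_1(s,b)=-\ell(s,b)-\begin{cases}g(s),&b=a,\\0,&b=a',\\2W+\log k+5,&\text{otherwise.}\end{cases}$$
Since $\|g\|\le2W+1$, both heads have norm at most $M$.

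Let $e_0=D_{t'}-g$, so that $\|e_0\|\le1.1$. Up to normalization, $\pi^*(\cdot|s)$ gives weight $\exp(e_0(s))$ to $a$, weight $1$ to $a'$, and total weight at most $\exp(-5)$ to the other tokens. Thus $\pi^*(a|s)$ and $\pi^*(a'|s)$ both exceed $0.24$.

Let $h$ be the head from Definition 1. By Pinsker's inequality, $\pi_h$ changes each of these two probabilities by at most $0.1$. Therefore
$$|h(s,a)-h(s,a')-e_0(s)|\le\log\frac{0.34}{0.14}<1 .$$
So $g+h(\cdot,a)-h(\cdot,a')\in\mathcal F$ is within $1$ of $D_{t'}$. Finitely many such steps lead from $t=0$ to $t=1$. ∎

### A.2 Proof of Lemma 2

Take $a'$ and $v$ from Assumption 1, put $\lambda=U/\kappa$, and number the tokens $0,\dots,k-1$. Define a head by
$$r(x,0)=-\ell(x,0),\qquad r(x,i)=-\ell(x,i)+f_i(x)+\lambda v(x)\quad(i\ge1).$$
Then $\|r\|\le W:=B+2U/\kappa$. With $\Lambda(x)=\log\sum_be^{\ell(x,b)}$,
$$V_r(x)=\log\Big(1+\sum_ie^{f_i(x)+\lambda v(x)}\Big)-\Lambda(x).$$
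The exponents $f_i+\lambda v$ are all nonnegative at $sa$ and all nonpositive at $sa'$. A log-sum-exp of $k$ numbers exceeds their maximum by an amount in $[0,\log k]$. Hence
$$\big|V_r(sa)-V_r(sa')-\max_if_i(sa)-c(s)\big|\le\log k,$$
where $c(s)=\lambda v(sa)-\Lambda(sa)+\Lambda(sa')$ does not depend on the $f_i$.

Apply Lemma 1 to $r$, and again to the head obtained by replacing every $f_i$ with $0$. The difference of the two resulting members of $\mathcal F$ is within $2+2\log k\le4\log k$ of $\max_if_i(sa)$. ∎

### A.3 Proof of Lemma 3

For $f\in\mathcal F$, put
$$\Phi(f)=\log\sum_{l=1}^ne^{f(x_l)},\qquad J_i(f)=f(x_i)-\Phi(f)-\tfrac\delta2\|f\|.$$
We have $J_i(0)=-\log n$ and $J_i(f)\le-\frac\delta2\|f\|$. So $J_i$ has a maximizer $f_i$, which satisfies $\|f_i\|\le2\log n/\delta$ and $J_i(f_i)\in[-\log n,0]$. Define
$$u_i=f_i-\Phi(f_i)-\tfrac\delta2\|f_i\|=f_i-f_i(x_i)+J_i(f_i).$$
Then $\|u_i\|\le5\log n/\delta$, and $u_l(x_i)=J_i(f_l)$ for all $i,l$.

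Fix $l\ne i$, and choose $g\in\mathcal F$ with $\|g\|\le1$ and $g(x_i)-g(x_l)\ge2\delta$. The second derivative of $t\mapsto\Phi(f_l+tg)$ is a variance of $g$, so it is at most $1$. Writing $\mu$ for the first derivative at $0$, we get
$$\Phi(f_l+tg)\le\Phi(f_l)+t\mu+t^2/2\qquad(t\in\mathbb R).$$
For $t>0$, optimality of $f_l$ gives
$$0\ge J_l(f_l-tg)-J_l(f_l)\ge t\big(\mu-g(x_l)-\delta/2\big)-t^2/2 .$$
Letting $t\downarrow0$ shows that $\mu\le g(x_l)+\delta/2$. Optimality of $f_i$ now gives
$$u_i(x_i)-u_l(x_i)\ge J_i(f_l+\delta g)-J_i(f_l)\ge\delta\big(g(x_i)-\mu\big)-\delta^2\ge\delta^2/2 .\qquad∎$$

### A.4 Proof of Theorem 1

Put $n=d+2$, and suppose that $x_i=s_iy$, for $i=1,\dots,n$, are pairwise $\delta$-separated. Let $u_i$ be given by Lemma 3, and set
$$E=4j\log k,\qquad R=\frac{8E}{\delta^2},\qquad U=\frac{43E\log n}{\delta^3}.$$
Condition (1) implies $M\ge3B+4U/\kappa+\log k+5$, so Lemma 2 applies with this $U$.

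For $\xi\in\{\pm1\}^n$, define $f_i^\xi=Ru_i+2E\xi_i$. These functions have norm at most $U-E$. Since $R\delta^2/2=4E$,
$$\max_lf^\xi_l(x_i)=Ru_i(x_i)+2E\xi_i.\tag{2}$$

Because $n\le(k-1)^j$, we can place all the $f_i^\xi$, with repetitions, at the leaves of a complete $(k-1)$-ary tree of depth $j$. Write $y=y_1\cdots y_j$. At each node of height $t$, apply Lemma 2 to the functions at its children, with the token $y_{j-t+1}$.

By induction on $t$, the function at that node is uniformly within $4t\log k$ of
$$s\mapsto\max f_i^\xi(s\,y_{j-t+1}\cdots y_j),$$
where the maximum is over the leaves below the node. In particular its norm is at most $U$, so the induction can continue. At the root we obtain $g^\xi\in\mathcal F$ which, by (2), satisfies
$$|g^\xi(s_i)-Ru_i(x_i)-2E\xi_i|\le E\qquad\text{for all }i.$$

Since $\dim\mathcal F<n$, there is a nonzero $c\in\mathbb R^n$ with $\sum_ic_ig(s_i)=0$ for all $g\in\mathcal F$. Choose $\xi$ with $c_i\xi_i=|c_i|$. Then
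$$0=\sum_ic_i\big(g^\xi(s_i)-g^{-\xi}(s_i)\big)\ge(4E-2E)\sum_i|c_i|>0,$$
a contradiction. ∎

## B Derivations of Results in Section 4

In both constructions the reference policy is uniform. The set $\mathcal S$ consists of finitely many distinct *root* strings of equal positive length, together with their extensions. One feature is $\chi(\text{last token})$ for a nonconstant $\chi:\mathcal A\to\{\pm1\}$. This gives Assumption 1 with $\kappa=1$.

### B.1 Proof of Theorem 2, Part 1

Use $d$ roots, and let the other features be the indicators of descending from each of the first $d-1$ roots. Then $\mathcal F$ contains every function of the root, so contexts with different roots are $1$-separated. The value $V_{r_2}(sa)$ depends only on $a$ and the root of $s$. Hence $r_1(s,a)+V_{r_2}(sa)$ is a head, and its policy is $\pi^*$. ∎

### B.2 Proof of Theorem 2, Part 2

**Features.** Put
$$\varepsilon=\frac1{200},\qquad\Gamma=\frac{16\sqrt k\,M^2}{\varepsilon^2},\qquad m_t=\frac{32M^2\Gamma^{2(H-t)}}{\varepsilon^2},\qquad\mu=\frac{\varepsilon}{2Mkm_0}.$$
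Random sign vectors and Hoeffding's inequality give unit vectors $e_1,\dots,e_N\in\mathbb R^D$ with $|e_p^\top e_q|\le\mu$ for $p\ne q$, where $D=O(\mu^{-2}\log N)$. The Gram matrix of any set of at most $1+1/\mu$ of them has operator norm at most $2$.

Let $Z$ be a finite $\frac12$-net of the unit sphere of $\mathbb R^D$. Use $N$ *ordinary* roots $p$, and one *guard* root for each pair $(t,z)\in\{0,\dots,H\}\times Z$. Besides $\chi$, the features are blocks $\psi_0,\dots,\psi_H\in\mathbb R^D$, defined as follows:

- $\psi_t(py)=\Gamma^{H-t}e_p$ when $p$ is ordinary and $|y|=t$;
- $\psi_t=z$ at the guard root $(t,z)$ itself;
- $\psi_t=0$ at every other context.

Thus $d=1+(H+1)D\le(kM)^{CH}\log N$. The function $e_p^\top\psi_H$ has norm $1$. For $|y|=H$, it equals $1$ at $py$ and is at most $\mu\le\frac12$ at $qy$ when $q\ne p$. This proves the separation.

**Bounded functions are nearly sparse.** Let $f=\alpha+\alpha'\chi+\sum_tw_t^\top\psi_t$ have norm at most $M$. Contexts at which all blocks vanish show that $|\alpha\pm\alpha'|\le M$. The guards then give $|w_t^\top z|\le2M$ for all $z\in Z$, so $\|w_t\|_2\le4M$.

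It follows that fewer than $m_t$ indices $p$ satisfy $\Gamma^{H-t}|w_t^\top e_p|>\varepsilon$. Otherwise, summing over $\lceil m_t\rceil$ of them would give $\sum_p(w_t^\top e_p)^2>32M^2\ge2\|w_t\|_2^2$, contrary to the Gram bound.

**Adaptability.** Fix heads $r_1,r_2$ of norm at most $M$ and a token $a$. Let $v_a$ be the common value of $V_{r_2}$ at contexts that end in $a$ and have all blocks zero. Then $V_{r_2}(sa)=v_a$ unless $s=py$ with $p$ ordinary and $t=|y|<H$. In that case write
$$V_{r_2}(pya)=v_a+b_t(p),\qquad|b_t(p)|\le2M.$$
Apply the sparsity bound to the $k$ functions $r_2(\cdot,b)$. Since the value is $1$-Lipschitz in the rewards, $|b_t(p)|\le\varepsilon$ outside a set $P_t$ of size at most $km_{t+1}$. Define
$$g_a=v_a+\sum_{t<H}\omega_t^\top\psi_t,\qquad\omega_t=\Gamma^{t-H}\sum_{p\in P_t}b_t(p)e_p .$$

At a context $s=py$ with $|y|<H$, the error $|g_a(s)-V_{r_2}(sa)|$ is at most $\varepsilon+2Mkm_0\mu=2\varepsilon$. At a guard root $(t,z)$ with $t<H$, the Gram bound shows that it is at most
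$$\|\omega_t\|_2\le\Gamma^{t-H}\cdot2M\sqrt{2km_{t+1}}=\varepsilon .$$
At all other contexts it is zero.

The head $h(s,a)=r_1(s,a)+g_a(s)$ is therefore uniformly within $2\varepsilon$ of logits for $\pi^*$. Its KL divergence from $\pi^*$ is at most $4\varepsilon=1/50$. ∎

## C Derivations of Results in Section 5

### C.1 Proof of the Upper Bounds in Theorem 3

Call a finite family $(c_i,s_i)$ a *relation* if $\sum_ic_if(s_i)=0$ for all $f\in\mathcal F$. Since $\mathcal F$ is finite-dimensional, a function lies in $\mathcal F$ exactly when every relation annihilates it. In particular, $\mathcal F$ is closed under pointwise limits.

**A distinguished successor.** The additive group generated by $\psi(\mathcal S)$ is countable. Choose $u\in\mathbb R^d$ such that $z\mapsto u^\top z$ is injective on it. Let $\sigma(s)$ be the unique successor $sa$ that maximizes $u^\top\psi(sa)$. For $f\in\mathcal F$,
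$$\mathcal T(f+t\,u^\top\psi)-\mathcal T(t\,u^\top\psi)\longrightarrow f\circ\sigma\qquad\text{pointwise as }t\to\infty .$$
Hence $f\circ\sigma\in\mathcal F$.

**Counters.** Consider the entire function
$$Z_s(t)=\sum_a\pi_{\rm ref}(a|s)\,e^{t\,u^\top\psi(sa)},$$
and let $n_\zeta(s)$ be its order of vanishing at $\zeta\in\mathbb C$. The $k$ exponents are distinct, so the Vandermonde determinant shows that $n_\zeta(s)\in\{0,\dots,k-1\}$.

For real $t$, the function $s\mapsto\log Z_s(t)$ equals $\mathcal T(t\,u^\top\psi)$ and lies in $\mathcal F$. Every relation therefore satisfies $\sum_ic_iZ_{s_i}'/Z_{s_i}=0$ on $\mathbb R$, and hence as an identity of meromorphic functions. Taking the residue at $\zeta$ gives $\sum_ic_in_\zeta(s_i)=0$. Thus $n_\zeta\in\mathcal F$.

**Part 1.** Let $\mathcal G=\{n_\zeta\circ\sigma^i:\zeta\in\mathbb C,\ i\ge0\}\subseteq\mathcal F$, and write $s\approx s'$ if every member of $\mathcal G$ agrees at $s$ and $s'$. Choose $g_1,\dots,g_m\in\mathcal G$ such that $1,g_1,\dots,g_m$ is a basis of the span of $\{1\}\cup\mathcal G$. Then $m\le d$, and the values of the $g_i$ determine the class. So there are at most $k^m$ classes.

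Suppose that $s\approx s'$. The functions $Z_s$ and $Z_{s'}$ have order at most one and the same zeros with multiplicity, and both equal $1$ at the origin. Hadamard's factorization theorem gives $Z_{s'}(t)=e^{\alpha t}Z_s(t)$. The constant $\alpha$ is real because both functions are positive on $\mathbb R$.

By linear independence of exponentials, there is a permutation $\tau$ with
$$\pi_{\rm ref}(\tau(a)|s')=\pi_{\rm ref}(a|s),\qquad u^\top\psi(s'\tau(a))=u^\top\psi(sa)+\alpha .$$
This permutation matches the maximizing tokens. By the choice of $u$,
$$\psi(s'\tau(a))-\psi(\sigma(s'))=\psi(sa)-\psi(\sigma(s)).\tag{3}$$
Each $g\in\mathcal G$ is affine in $\psi$, and $g(\sigma(s'))=g(\sigma(s))$ because $g\circ\sigma\in\mathcal G$. So (3) gives $g(s'\tau(a))=g(sa)$, which means $s'\tau(a)\approx sa$.

**Part 2.** The centered logits
$$\lambda_b(s)=\log\pi_{\rm ref}(b|s)-\frac1k\sum_a\log\pi_{\rm ref}(a|s)$$
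now lie in $\mathcal F$. Enlarge $\mathcal G$ by all functions $\lambda_b\circ\sigma^i$. Each takes at most $k$ values on a class of $\approx$, because that class determines the multiset of probabilities at $\sigma^i(s)$.

Extend the basis by $m'$ of the new functions. Then $m+m'\le d$, and the refined equivalence has at most $k^{m+m'}$ classes. The argument following (3) applies to the enlarged family unchanged. Equivalent contexts now have identical next-token laws, so the absence of ties forces $\tau$ to be the identity. The classes are therefore the states of a deterministic automaton computing $\pi_{\rm ref}$. ∎

### C.2 Proof of the Lower Bounds in Theorem 3

**A model with $k^d$ classes.** Let $\mathcal A=\{0,\dots,k-1\}$, let $\mathcal S$ be the strings of length at least $d$, and let $\psi$ list the last $d$ tokens. If the oldest of these is $x$, draw the next token as a sum of $k-1$ independent Bernoulli variables, of which $x$ have odds $1/k$ and the rest have odds $1/k^2$. The log-Laplace transform of this sum is affine in $x$, and the other coordinates simply shift. So $\psi$ is spectral.

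The probability of token $a$ is proportional to the elementary symmetric polynomial $\mathsf e_a$ of the odds. Since $\mathsf e_{a+1}\le\mathsf e_1\mathsf e_a<\mathsf e_a$, these probabilities strictly decrease in $a$, and every $\tau$ must be the identity. The probability of token $0$ determines $x$. Appending tokens therefore reveals each coordinate of $\psi$ in turn, and $k^d$ classes are needed. For $k=2$ the logits are affine in $x\in\{0,1\}$, so this model also satisfies the hypotheses of part 2.

**A model with a head and $k^{\lfloor d/2\rfloor}$ states.** Assume $m=\lfloor d/2\rfloor\ge1$ and take $\mathcal A=\mathbb Z_k$. For a string $a_1a_2\cdots$, define $z_t=a_t-z_{t-m}$, with $z_t=0$ for $t\le0$. Let $\psi$ list $\cos(2\pi z_i/k)$ and $\sin(2\pi z_i/k)$ for the last $m$ indices $i$. At a context of length $t$, set
$$\pi_{\rm ref}(a|s)\propto\exp\cos\big(1+2\pi(a-z_{t+1-m})/k\big).$$
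This policy is given by a head, and it has no ties because $\pi$ is irrational. Distinct tokens give distinct successor features. The new value $z_{t+1}$ has a law that does not depend on $s$, and the other coordinates shift, so $\psi$ is spectral.

All $k^m$ windows $(z_{t-m+1},\dots,z_t)$ occur, and the next-token law determines the oldest entry of the window. As above, $k^m$ states are needed. ∎
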